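\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\w}[1]{\widehat{#1}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The price of estimating the weights when the variance can vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heteroscedastic linear regression, estimated weights can perform as well as the true ones however slowly they converge, provided the variance is bounded away from zero. We determine the cost of estimating the weights without this proviso. Let the standard deviation be an unknown $s$-H\"older function of $d$ covariates, smaller than $u$ with probability of order $u^\alpha$. For $\alpha=2$, the best efficiency that can be guaranteed relative to the true weights is exactly $2s/d$, and one estimator attains it for every $s$. For $\alpha<2$ we find the minimax rate, logarithms included. Ignorance of the weights costs a power of $n$ if $1<\alpha<2$, a factor $\log n$ if $\alpha=1$, and at most a constant if $\alpha<1$. We also give an entropy condition for general classes of unbounded weights. When $\alpha=2$ it turns an entropy exponent $\gamma$ into the efficiency $1/(1+\gamma)$, which is sharp even for Donsker classes.
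\end{abstract}

\section{Introduction}\label{s1}

Let $(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, be independent copies of a triple such that
\begin{align}\label{model}
Y=\beta^TX+e,\qquad e=\sigma(Z)\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\qquad E(\varepsilon^2\mid X,Z)=1.
\end{align}
The covariates $X\in\R^p$ and $Z$ may overlap, as when $X=(1,Z^T)^T$. Every weight function defines a least-squares estimator of $\beta$. The best one, which we call the \textit{oracle}, uses the unknown weights $w_0=\sigma^{-2}$. When $E[XX^Tw_0(Z)]$ is finite, its inverse is the asymptotic variance of the oracle and the efficiency bound of \cite{chamberlain}. \cite{carroll} and \cite{robinson} reached this variance with nonparametric estimates of $w_0$, and \cite{andrews} and \cite{newey} placed the phenomenon in a general semiparametric theory. \cite{portier} reduced it to two conditions: the estimated weights are consistent, and they belong to a class of small entropy. No rate of convergence is required, so parametric, semiparametric and nonparametric weights are all equivalent.

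These results on weighting assume that $w_0$ is bounded. They thus leave out the problems in which weighting gains the most, namely those where some observations are nearly free of noise. The first simulation design of \cite{portier} is such a problem: $\sigma$ vanishes on a hyperplane and $w_0$ is not integrable. The oracle may then converge faster than $n^{-1/2}$. The purpose of this paper is to find how closely it can be followed by a statistician who does not know $\sigma$.

Suppose that $Z\in[0,1]^d$, that $\sigma$ is H\"older of order $s\le1$, and that $P(\sigma(Z)\le u)\asymp u^\alpha$ as $u\to0$. A neighbourhood of a single zero already forces $\alpha s\le d$, and we take $\alpha s<d$. With $\kappa=s/d$, the answer is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Exponent & Oracle rate & Best feasible rate & Price\\
\hline
$0<\alpha<1$ & $n^{-1/\alpha}$ & $n^{-1/\alpha}$ & at most a constant\\
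$\alpha=1$ & $n^{-1}$ & $n^{-1}\log n$ & $\log n$\\
$1<\alpha<3/2$ & $n^{-1/\alpha}$ & $n^{-\{1+(\alpha-1)\kappa\}/(2\alpha-1)}$ & a power of $n$\\
$\alpha=3/2$ & $n^{-2/3}$ & $n^{-1/2-\kappa/4}(\log n)^{-1/2}$ & a power of $n$\\
$3/2<\alpha<2$ & $n^{-1/\alpha}$ & $n^{-1/2-(2-\alpha)\kappa/2}$ & a power of $n$\\
$\alpha=2$ & $(n\log n)^{-1/2}$ & $(n\log n)^{-1/2}$ & variance multiplied by $d/(2s)$\\
$\alpha>2$ & $n^{-1/2}$ & $n^{-1/2}$ & none\\
\hline
\end{tabular}
\end{center}
The lower bounds hold with Gaussian errors and a known law of the covariates. They are not only minimax statements: for any sequence of estimators there is a function $\sigma$, not depending on $n$, at which the price is paid along a subsequence.

One mechanism explains the table. The data reveal $\sigma$, in relative terms, only down to the level $\bar u_n=n^{-s/d}$. Above this level the observations can be weighted correctly, which gives the information $n\Omega(\bar u_n)$, where
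\begin{align*}
\Omega(u)=E\big[XX^T(\sigma(Z)\vee u)^{-2}\big].
\end{align*}
If $\Omega(0)$ is finite, the level is immaterial, and this is why no rate is needed in the classical theory. If $\alpha=2$, then $\Omega(u)$ grows like $\log(1/u)$ and the oracle reaches $\Omega(n^{-1/2})$. The \textit{exponent} of the rate at which the weights are learned then becomes the efficiency \textit{constant}. The observations below the level $\bar u_n$ can be located but not ranked. Their errors form a scale mixture whose density has a cusp or a pole at zero, and this singularity is the main source of information when $\alpha\le3/2$. The first five rates of the table are those of the solution $r_n$ of
\begin{align}\label{rate}
n\bar u_n^\alpha\,\varphi(r_n/\bar u_n)=1,\qquad
\varphi(x)=\begin{cases}
x^\alpha,&0<\alpha<1,\\
x/\log(3+1/x),&\alpha=1,\\
x^{2\alpha-1},&1<\alpha<3/2,\\
x^2\log(3+1/x),&\alpha=3/2,\\
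x^2,&3/2<\alpha\le2.
\end{cases}
\end{align}

Several earlier results are close to ours. \cite{sarantsev} obtains rates faster than $n^{-1/2}$ for weighted least squares with known weights. \cite{baby} treat the parametric form $\sigma(x)=|f^Tx|$. Unknown variances that cannot be predicted from covariates are studied by \cite{chierichetti} and \cite{comptonvaliant} for a mean, and by \cite{comptonschramm} in regression. The rates for locating a known density with a cusp or a pole are classical \citep{prakasa,ibragimov}, and they underlie the function $\varphi$. \cite{young} learn the weights by minimising an estimated variance, at the usual rate $n^{-1/2}$. To our knowledge, neither the efficiency constants nor the minimax rates were known for a nonparametric variance function that may vanish.

Section \ref{s2} shows how the different values of $\alpha$ arise. Section \ref{s3} constructs an estimator for general classes of unbounded weights and gives the entropy condition. Section \ref{s4} derives the exact efficiencies for $\alpha=2$, and Section \ref{s5} the rates for $\alpha<2$. A bound on Hellinger distances is proved in the Appendix.

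\section{Examples}\label{s2}

In the examples, $Z$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.

\begin{example}[power variance]
Let $\sigma=|g|^\lambda$, where $g$ is smooth, has a zero inside the cube, and has a nonzero gradient at each of its zeros. Then $\alpha=1/\lambda$. Powers of a signal are among the most common variance models \citep{carrollruppert}. A variance proportional to the signal gives $\alpha=2$, and a constant coefficient of variation gives $\alpha=1$. The powers between these two fill the range in which the price is polynomial.
\end{example}

\begin{example}[random coefficients]
Let $e=\sum_{j=1}^kg_j(Z)\varepsilon_j$, with independent standard normal $\varepsilon_j$ and a smooth map $g=(g_1,\ldots,g_k)$. Then $\sigma=|g|$ is Lipschitz. If $g$ has an interior zero and its Jacobian has rank $k$ at each zero, then $\alpha=k$. The critical exponents $1$ and $2$ are therefore the generic ones for one and two sources of noise.
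\end{example}

\begin{example}[single index]\label{exindex}
Let $\sigma(z)=g(\theta^Tz)$, where $\theta$ and $g$ are unknown and $g$ is monotone, or decreasing and then increasing. Any $\alpha$ can occur. The sets $\{\sigma\le t\}$ are half-spaces or slabs, and we shall see that this removes the price at $\alpha=2$.
\end{example}

\section{Estimation with unbounded weights}\label{s3}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\preceq$ for the order of symmetric matrices, and $C$ for constants that do not depend on $n$. The symbol $P[\cdot]$ denotes integration over one new observation, all fitted quantities being held fixed. Put
\begin{align*}
F(u)=P(\sigma(Z)\le u),\qquad M(u)=P[XX^T\ind_{\{\sigma(Z)\le u\}}],\qquad \omega(u)=P[(\sigma(Z)\vee u)^{-2}].
\end{align*}
A \textit{loss} is a symmetric Lipschitz function $\ell:\R^p\to[0,1]$ with convex sublevel sets. Its mean under $N(0,\Sigma)$ is denoted by $\ell^*(\Sigma)$. This is continuous in $\Sigma$, and nondecreasing by Anderson's lemma. Throughout the paper we assume the following, for some $B\ge1$.
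\begin{enumerate}[({a}1)]
\item We have $|X|\le B$, $P[XX^T]\succeq B^{-1}I$ and $0\le\sigma\le1$. Given $(X,Z)$, the variable $\varepsilon$ is symmetric, with variance $1$ and fourth moment at most $B$.
\end{enumerate}
Conditional symmetry is also the setting of Section 4 of \cite{portier}. In the present section $\beta$, $\sigma$ and the law of the data may change with $n$, so the conclusions are uniform.

\subsection{The estimator}

We estimate $\sigma$ through its sublevel sets. A \textit{dictionary} is a countable family $\mathcal D$ of measurable sets, possibly depending on $n$ and containing $\emptyset$, with lengths $L(S)$ such that
\begin{align*}
L(\emptyset)=0,\qquad L(S)\ge\log n\ \text{ for }S\neq\emptyset,\qquad \sum_{S\ne\emptyset}\exp\{-L(S)\}\le1.
\end{align*}
Set
\begin{align*}
\delta=1/\log n,\qquad c=\delta^{-2},\qquad m=\lceil\delta n\rceil,\qquad t_*=\delta^{-7}n^{-1/2},
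\end{align*}
and let $\mathcal T=\{(1+\delta)^{-j}:j\ge0\}\cap[t_*,1]$. For large $n$, this grid has at most $\delta^{-2}$ points. Let $\psi(x)=\max\{-c,\min(x,c)\}$ and let $\rho(x)=\int_0^x\psi$ be Huber's loss. We set aside three subsamples of size $m$, with empirical means $\Pn^{(1)},\Pn^{(2)},\Pn^{(3)}$.

\begin{enumerate}[(i)]
\item Compute the ordinary least-squares estimator $\widetilde\beta$ on the first subsample, and put $\widetilde e=Y-\widetilde\beta^TX$.
\item For $t\in\mathcal T$, $t<1$, let $\w S_t$ maximise over $\mathcal D$ the criterion
\begin{align*}
\Pn^{(2)}\big[\ind_S(Z)\{1-\psi(\widetilde e/t)^2\}\big]-\delta^{-12}L(S)/m.
\end{align*}
Let $\w S_1$ be the whole space. For $u\in\mathcal T$, put $\w\sigma_u(z)=\min\{t\in\mathcal T:t\ge u,\ z\in\w S_t\}$.
\item Compute
\begin{align*}
\w W(u)=\Pn^{(3)}[XX^T\w\sigma_u^{-2}],\qquad \w V(u)=\Pn^{(3)}[XX^T\w\sigma_u^{-2}\psi(\widetilde e/\w\sigma_u)^2].
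\end{align*}
Say that $u$ is \textit{accepted} if $\w V(u)\preceq(1+\delta^{1/2})\w W(u)$. Let $\w u$ be the smallest accepted level, or $1$ if there is none.
\item Let $\w\beta$ minimise $\sum_i\rho\{(Y_i-b^TX_i)/\w\sigma_{\w u}(Z_i)\}$ over $b$, the sum running over the remaining $n-3m$ observations.
\end{enumerate}
Step (ii) is an excess-mass estimator \citep{polonik} with a description-length penalty \citep{barron}. Step (iii) checks one side of the identity between the variance and the Jacobian of an optimal score \citep{bates}. Sample splitting for adaptive estimation goes back to \cite{bickel}. The powers of $\log n$ are chosen for convenience in the proofs.

\subsection{Weak convergence}

Let $W(u)$ and $V(u)$ be defined as $\w W(u)$ and $\w V(u)$, with $P$ in place of $\Pn^{(3)}$. The first result does not require the weights to be well estimated.

\begin{theorem}\label{thclt}
Assume (a1). There are matrices $\Sigma_n\preceq\{1+o_P(1)\}I$, depending on the three subsamples, such that the bounded Lipschitz distance between $N(0,\Sigma_n)$ and the conditional law of $n^{1/2}W(\w u)^{1/2}(\w\beta-\beta)$ given these subsamples tends to $0$ in probability. Moreover, for every $x>0$,
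\begin{align*}
\liminf_{n}\Pr\big\{n(\w\beta-\beta)^T\w W(\w u)(\w\beta-\beta)\le x\big\}\ge\Pr(\chi^2_p\le x).
\end{align*}
\end{theorem}

\begin{proof}
Since $\widetilde\beta-\beta=O_P(m^{-1/2})$, we may work on the event that
\begin{align}\label{pilot}
|\widetilde e-e|\le B|\widetilde\beta-\beta|\le\delta^2t_*.
\end{align}
Put $\zeta_u=W(u)^{-1/2}X/\w\sigma_u(Z)$. Then $P[\zeta_u\zeta_u^T]=I$. Also $W(u)\succeq B^{-1}I$, so that $|\zeta_u|\le C\delta^7n^{1/2}$. Given the first two subsamples, the matrices
\begin{align*}
W(u)^{-1/2}\{\w V(u)-V(u)\}W(u)^{-1/2}\quad\text{and}\quad W(u)^{-1/2}\{\w W(u)-W(u)\}W(u)^{-1/2}
\end{align*}
are centred averages, with mean squared norm at most $c^4P[|\zeta_u|^4]/m\le C\delta^5$. By Chebyshev's inequality, their norms are at most $\delta$ for all $u\in\mathcal T$, with probability at least $1-C\delta$. On this event, for any fixed $C$ and all large $n$,
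\begin{align}\label{accept}
V(u)\preceq(1+C\delta)W(u)\quad\Longrightarrow\quad u\text{ is accepted}\quad\Longrightarrow\quad V(u)\preceq(1+2\delta^{1/2})W(u).
\end{align}
The level $1$ is accepted because $V(1)\preceq P[XX^T\widetilde e^2]\preceq(1+\delta^4)W(1)$. Hence $\w u$ is accepted.

Now fix any sequence of subsamples for which these events hold. Write $\zeta=\zeta_{\w u}$, $\eta=e/\w\sigma_{\w u}(Z)$ and $\Sigma_n=P[\zeta\zeta^T\psi(\eta)^2]$. As $\psi$ is $1$-Lipschitz, (\ref{pilot}) and (\ref{accept}) give $\Sigma_n\preceq\{1+o(1)\}I$. The vector $n^{1/2}W(\w u)^{1/2}(\w\beta-\beta)$ minimises the convex function
\begin{align*}
h\mapsto\sum_i\{\rho(\eta_i-n^{-1/2}h^T\zeta_i)-\rho(\eta_i)\}=-h^TU_n+\frac1{2n}\sum_i(h^T\zeta_i)^2-Q_n(h),
\end{align*}
where $U_n=n^{-1/2}\sum_i\zeta_i\psi(\eta_i)$. For fixed $h$ and large $n$ we have $n^{-1/2}|h^T\zeta_i|\le1$, and so
\begin{align*}
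0\le Q_n(h)\le\frac1{2n}\sum_i(h^T\zeta_i)^2\ind_{\{|\eta_i|>c-1\}}.
\end{align*}
The mean of the right side is at most $h^T\Sigma_nh/(c-1)^2\to0$. Also $n^{-1}\sum_i\zeta_i\zeta_i^T\to I$ in probability, by Chebyshev's inequality. The convex function is therefore $-h^TU_n+|h|^2/2+o_P(1)$ for each $h$, with $U_n=O_P(1)$. By the convexity lemma of \cite{hjort}, its minimiser is $U_n+o_P(1)$. The summands of $U_n$ are centred, by symmetry, and bounded by $C\delta^5$. Lindeberg's theorem, applied along subsequences on which $\Sigma_n$ converges, gives the first claim. The second follows because $\w W(\w u)\preceq(1+\delta)W(\w u)$.
\end{proof}

\subsection{Efficiency}

The next result shows that $\w\beta$ collects the information $\Omega(u_n)$ whenever the sublevel sets above $u_n$ have short enough descriptions. The estimator does not use $u_n$.

\begin{theorem}\label{theff}
Assume (a1), and let $u_n\in[t_*,1]$. If
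\begin{enumerate}[({a}1)]\setcounter{enumi}{1}
\item for every $t\in[u_n,1]$ there is $S_t\in\mathcal D$ such that $\pi_t+L(S_t)/n\le B\delta^{17}t^2\omega(u_n)$, where
\begin{align*}
\pi_t=P\{\sigma(Z)\le t,\ Z\notin S_t\}+P\{\sigma(Z)>(1+\delta^3)t,\ Z\in S_t\},
\end{align*}
\item $\omega(u_n)=O\big(\lambda_{\min}\{\Omega(u_n)\}\log n\big)$,
\end{enumerate}
then $W(\w u)\succeq(1-C\delta)\Omega(u_n)$ with probability tending to $1$, and for every loss,
\begin{align*}
\limsup_nE\,\ell\big\{n^{1/2}\Omega(u_n)^{1/2}(\w\beta-\beta)\big\}\le\ell^*(I).
\end{align*}
\end{theorem}

\begin{proof}
Rounding $u_n$ up to the grid changes $\Omega(u_n)$ and $\omega(u_n)$ by a factor of at most $(1+\delta)^2$, so we assume $u=u_n\in\mathcal T$. We work on the events of the previous proof, in three steps.

\smallskip\noindent\textit{Step 1: the population criterion.} Let $q_t$ be the conditional mean of $1-\psi(\widetilde e/t)^2$ given $(X,Z)$, and put $x=\sigma(Z)/t$. We claim that
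\begin{align}\label{q}
1-x^2-\delta^4\le q_t\le1-\min(x^2,4)+16B\delta^4.
\end{align}
By (\ref{pilot}), $\widetilde e/t=x\varepsilon+b$, where $b$ is a function of $X$ and $|b|\le\delta^2$. The lower bound follows from $\psi(y)^2\le y^2$. For the upper bound, considering the cases $|y|\le3c/4$ and $|y|>3c/4$ shows that
\begin{align*}
\tfrac12\{\psi(y+b)^2+\psi(-y+b)^2\}\ge\min(y^2,c^2/4).
\end{align*}
Take $y=x\varepsilon$, use the symmetry of $\varepsilon$, replace $x$ by $\min(x,2)$, and apply $\min(y^2,c^2/4)\ge y^2-y^4/c^2$. This proves (\ref{q}).

Define the excess risk of a set by
\begin{align*}
\Delta_t(S)=P[q_t^+]-P[q_t\ind_S]=P[q_t^+\ind_{S^c}+q_t^-\ind_S].
\end{align*}
By (\ref{q}) and $|q_t|\le c^2$, for large $n$,
\begin{align}\label{competitor}
\Delta_t(S_t)\le C\delta^3F(2t)+c^2\pi_t,\qquad P(S)\le F(2t)+\Delta_t(S)\ \text{ for every }S.
\end{align}

\smallskip\noindent\textit{Step 2: the selected sets.} The variable $\ind_S(Z)\{1-\psi(\widetilde e/t)^2\}$ is bounded by $c^2$ and has variance at most $c^4P(S)$. For $S\neq\emptyset$, Bernstein's inequality shows that, outside an event of probability $2\exp\{-2L(S)\}$, its mean over the second subsample differs from $P[q_t\ind_S]$ by at most
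\begin{align*}
C\{c^4P(S)L(S)/m\}^{1/2}+Cc^2L(S)/m\le\delta^3P(S)+\delta^{-12}L(S)/m.
\end{align*}
The union of these events over $S$ and $t$ has probability at most $2\delta^{-2}/n$. Outside it, the definition of $\w S_t$ gives
\begin{align*}
\Delta_t(\w S_t)\le\Delta_t(S_t)+\delta^3\{P(S_t)+P(\w S_t)\}+2\delta^{-12}L(S_t)/m.
\end{align*}
With (\ref{competitor}) and (a2), this yields $\Delta_t(\w S_t)\le C\delta^3F(2t)+C\delta^4t^2\omega(u)$. The same bound holds for $t=1$ by (\ref{q}). Summing a geometric series,
\begin{align*}
\sum_{t\in\mathcal T,\,t\ge u}t^{-2}F(2t)=P\Big[\sum_{t\in\mathcal T,\,t\ge u\vee(\sigma/2)}t^{-2}\Big]\le C\delta^{-1}\omega(u).
\end{align*}
Hence, by (a3),
\begin{align}\label{total}
\Delta:=\sum_{t\in\mathcal T,\,t\ge u}t^{-2}\Delta_t(\w S_t)\le C\delta^2\omega(u)\le C\delta\,\lambda_{\min}\{\Omega(u)\}.
\end{align}

\smallskip\noindent\textit{Step 3: the two matrices.} If $\w\sigma_u(z)=t$, then $z\in\w S_t$. Therefore
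\begin{align}\label{VW}
V(u)-W(u)=-\sum_{t\ge u}t^{-2}P[XX^Tq_t\ind_{\{\w\sigma_u=t\}}]\preceq B^2\Delta\,I.
\end{align}
Next put $b_t=t^{-2}\{1-(1+\delta)^{-2}\}\le2\delta t^{-2}$. By telescoping, with sums over $t\in\mathcal T\cap[u,1)$,
\begin{align*}
\w\sigma_u^{-2}\ge1+\sum_tb_t\ind_{\w S_t},\qquad 1+\sum_tb_t\ind_{\{(1+\delta)\sigma\le t\}}\ge(1+\delta)^{-4}(\sigma\vee u)^{-2}.
\end{align*}
On $\{(1+\delta)\sigma\le t\}$ we have $q_t\ge\delta$ by (\ref{q}). The part of this set outside $\w S_t$ thus has probability at most $\Delta_t(\w S_t)/\delta$, and
\begin{align*}
W(u)\succeq(1+\delta)^{-4}\Omega(u)-2B^2\Delta\,I\succeq(1-C\delta)\Omega(u).
\end{align*}
Together with (\ref{total}) and (\ref{VW}), this gives $V(u)\preceq(1+C\delta)W(u)$. By (\ref{accept}), the level $u$ is accepted. So $\w u\le u$, whence $\w\sigma_{\w u}\le\w\sigma_u$ and $W(\w u)\succeq W(u)$. The matrix $\Omega(u)^{1/2}W(\w u)^{-1/2}$ then has operator norm at most $1+o(1)$, and Theorem \ref{thclt} gives the bound on the risk.
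\end{proof}

\begin{remark}\label{rka3}
We have
\begin{align}\label{layer}
\Omega(u)=M(1)+2\int_u^1t^{-3}M(t)\,dt,\qquad \omega(u)=1+2\int_u^1t^{-3}F(t)\,dt.
\end{align}
Thus (a3) holds if $F(t)=O(t^2)$. It also holds if $M(t)\succeq C^{-1}F(t)I$ for all $t$, that is, if the regressors do not degenerate where the noise is small.
\end{remark}

\section{Exact efficiency in the critical case}\label{s4}

\subsection{Efficient weights}

We call $\sigma$ \textit{critical} if $F(u)=O(u^2)$ and $u^{-2}M(u)$ has a positive definite limit $A$ as $u\to0$. By (\ref{layer}), $\Omega(u)/\log(1/u)\to2A$. The risk of an estimator $T=(T_n)$ is measured by
\begin{align*}
R_n(T,\sigma)=\sup_\beta E_{\beta,\sigma}\,\ell\big\{(n\log n)^{1/2}(T_n-\beta)\big\}.
\end{align*}
For any $u=n^{-a/2+o(1)}$ with $a>0$ and $nu^2\log^2n\to\infty$,
\begin{align}\label{lln}
\frac1{n\log n}\sum_{i=1}^nX_iX_i^T\sigma(Z_i)^{-2}\ind_{\{\sigma(Z_i)>u\}}\longrightarrow aA\quad\text{in probability}.
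\end{align}
Indeed, the mean is $\{\Omega(u)+O(1)\}/\log n$ and the variance is $O\{1/(nu^2\log^2n)\}$. With $u^2=n^{-1}(\log n)^{-1/2}$, no observation is left out of the sum with probability tending to $1$, and each term is negligible. A conditional central limit theorem then shows that the risk of the oracle tends to $\ell^*(A^{-1})$.

On the other hand, if (a2) holds with $u_n=n^{-a/2+o(1)}$, Theorem \ref{theff} gives
\begin{align}\label{upper}
\limsup_nR_n(\w\beta,\sigma)\le\ell^*(a^{-1}A^{-1}),
\end{align}
so that the relative efficiency of $\w\beta$ is at least $a$.

For the lower bounds we take $\varepsilon$ standard normal and construct $\sigma$ from auxiliary random variables, independent of the covariates and of the $\varepsilon_i$. The statistician is given a $\sigma$-field $\mathcal R_n$, generated by the covariates and by some of the auxiliary variables, given which the $\sigma(Z_i)$ are independent. For a density $f$, write
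\begin{align*}
H^2(f,r)=\sup_{|b|\le r}\int\{f(x)^{1/2}-f(x-b)^{1/2}\}^2dx,
\end{align*}
and let $H_i^2(r)$ be this quantity for the conditional density of $e_i$ given $\mathcal R_n$. Squared Hellinger distances are subadditive over independent coordinates. Hence, for an $\mathcal R_n$-measurable set $\mathcal I$ of indices, replacing $Y_i$ by $e_i$ for $i\in\mathcal I$ changes the joint law of $\mathcal R_n$ and the responses by at most
\begin{align}\label{tv}
\Big\{E\sum_{i\in\mathcal I}H_i^2(B|\beta|)\Big\}^{1/2}
\end{align}
in total variation. We say that an event $\mathcal E$ is \textit{revealed in the limit} if $\Pr(\mathcal E\triangle\mathcal E_n)\to0$ for some $\mathcal E_n\in\mathcal R_n$.

\begin{lemma}\label{lemlower}
Let $\mathcal I_n$ be an $\mathcal R_n$-measurable set of indices outside which the values $\sigma(Z_i)$ are $\mathcal R_n$-measurable. Suppose that $E\sum_{i\in\mathcal I_n}H_i^2\{h(n\log n)^{-1/2}\}\to0$ for every $h>0$, and that
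\begin{align*}
J_n=(n\log n)^{-1}\sum_{i\notin\mathcal I_n}X_iX_i^T\sigma(Z_i)^{-2}\longrightarrow J\quad\text{in probability}.
\end{align*}
If $\mathcal E$ is revealed in the limit and $J$ is positive definite on $\mathcal E$, then every estimator satisfies
\begin{align*}
\liminf_nE[\ind_{\mathcal E}R_n(T,\sigma)]\ge E[\ind_{\mathcal E}\ell^*(J^{-1})].
\end{align*}
\end{lemma}

\begin{proof}
Bound the supremum over $\beta$ from below by the average over $\beta=(n\log n)^{-1/2}h$, where $h\sim N(0,\epsilon^{-1}I)$. By (\ref{tv}) and dominated convergence, we may replace $Y_i$ by $e_i$ for $i\in\mathcal I_n$, and $\mathcal E$ by $\mathcal E_n$, at a cost $o(1)$. The posterior law of $h$ is then normal with covariance $(J_n+\epsilon I)^{-1}$. By Anderson's lemma, the posterior risk is at least $\ell^*\{(J_n+\epsilon I)^{-1}\}$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Parametric and semiparametric estimation of $w_0$}

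Suppose that $\mathcal D$ has at most $\exp(n\epsilon_n)$ nonempty members, each of length $n\epsilon_n\ge\log n$, and that every set $\{\sigma\le t\}$ differs from a member by a set of probability at most $\epsilon_n$. Since $\omega\ge1$, condition (a2) holds for large $n$ with
\begin{align}\label{entropylevel}
u_n=\epsilon_n^{1/2}\log^9n.
\end{align}
If the sublevel sets have known $\epsilon$-nets of size polynomial in $1/\epsilon$, we can take $\epsilon_n=C\log n/n$. Then (\ref{upper}) holds with $a=1$, and $\w\beta$ is as good as the oracle. This covers the half-spaces and slabs of Example \ref{exindex}. If the nets have size $\exp(C\epsilon^{-\gamma})$, we can take $\epsilon_n=Cn^{-1/(1+\gamma)}$, and the efficiency is at least $1/(1+\gamma)$. We now show that this value cannot be improved.

\subsection{Weights with smooth level sets}

Let $d\ge2$, $\nu>0$ and $\gamma=(d-1)/\nu$. Write $z=(z_1,z')$. Let $\mathcal S_\nu$ be the set of functions $\sigma$ on $[0,1]^d$ such that, for every $t\in(0,1/2]$,
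\begin{align*}
\{\sigma^2\le t\}=\{z:|z_1-g_t(z')|\le t\},
\end{align*}
where $g_t$ takes values in $[t,1-t]$ and belongs to the unit H\"older ball of order $\nu$. Let $Z$ be uniform and independent of $X$, with $P[XX^T]=I$. Every $\sigma\in\mathcal S_\nu$ is then critical, with $F(u)=\min(2u^2,1)$ and $A=2I$.

\begin{theorem}\label{thband}
In this model with standard normal errors, for every loss,
\begin{align*}
\lim_n\ \inf_{T_n}\ \sup_{\sigma\in\mathcal S_\nu}R_n(T,\sigma)=\ell^*\{(1+\gamma)A^{-1}\}.
\end{align*}
\end{theorem}

\begin{proof}
The H\"older ball has uniform $\epsilon$-nets of size $\exp(C\epsilon^{-\gamma})$ \citep[Theorem 2.7.1]{vdvw}. The function $\Omega$ is the same for all $\sigma\in\mathcal S_\nu$. Theorem \ref{theff} with (\ref{entropylevel}) therefore gives the upper bound.

For the lower bound, cut $[0,1]^{d-1}$ into cubes $Q$ of side $h$, where $h^{\nu+d-1}\asymp1/(n\log n)$. Put $w=h^\nu$ and $y=z_1-1/2$. On each cube, let $l(z')=\epsilon w\prod_j\{x_j(1-x_j)\}^{\lceil\nu\rceil+1}$, where $x\in[0,1]^{d-1}$ is the relative position of $z'$ and $\epsilon$ is a small constant. Let $y_0=\theta_Ql(z')$, with independent $\theta_Q$ uniform on $[0,1]$. Define $\sigma^2=|y|$ for $|y|\ge2w$ and $\sigma^2=0$ at $y=y_0$, and interpolate linearly in $y$. Then $\sigma\in\mathcal S_\nu$, with $g_t=1/2+\{1-t/(2w)\}_+y_0$.

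Let $\mathcal I_n$ index the observations in the strip $|y|\le2w$. By (\ref{lln}), $J_n\to A/(1+\gamma)$. Call $Q$ \textit{crowded} if the part of the strip above it contains at least two observations. Let $\mathcal R_n$ reveal the covariates and the $\theta_Q$ of crowded cubes. The $\sigma(Z_i)$ are then conditionally independent.

Given $Z_i$ in the strip, its cube is crowded with probability at most $4nwh^{d-1}\le C/\log n$. The contribution of this case to $EH_i^2(r)$ is at most
\begin{align*}
\frac C{\log n}P[\min(1,r^2/\sigma^2)]\le\frac{Cr^2\log(3+1/r)}{\log n}.
\end{align*}
Otherwise $\theta_Q$ is still uniform. In the strip, $\frac23|y-y_0|\le\sigma^2\le2|y-y_0|$. With $v^2=2(|y|+l)$, it follows that $\sigma\le v$ and $\Pr(\sigma\le tv\mid\mathcal R_n)\le18t^2$. Indeed, if $|y|\le2l$ this follows from the uniformity of $\theta_Q$, and if $|y|>2l$ then $\sigma\ge v/3$. Lemma \ref{lemhell} gives $H_i^2(r)\le Cr^2/v^2$. Finally,
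\begin{align*}
\int\!\!\int_{|y|\le2w}v^{-2}\,dy\,dz'=\int\log\{1+2w/l(z')\}\,dz'\le C.
\end{align*}
For $r$ a fixed multiple of $(n\log n)^{-1/2}$, we obtain $E\sum_{i\in\mathcal I_n}H_i^2(r)\le Cnr^2\to0$. Apply Lemma \ref{lemlower} with the sure event.
\end{proof}

\begin{remark}
If $\nu>d-1$, the sublevel sets form a Donsker class, and so do the weights $(\sigma\vee u)^{-2}$ for each fixed $u>0$. Yet the efficiency $\nu/(\nu+d-1)$ is below $1$ for every finite $\nu$.
\end{remark}

\subsection{Nonparametric estimation of $w_0$}\label{s44}

From now on $0<s\le1$, and we use the following conditions.
\begin{enumerate}[(b1)]
\item The variable $Z$ has a density on $[0,1]^d$ with values in $[B^{-1},B]$.
\item For all $z,z'$, we have $|\sigma(z)-\sigma(z')|\le B|z-z'|^s$.
\end{enumerate}
Let the dictionary consist of the unions of $k\ge0$ dyadic cubes of a common side $h\ge n^{-1/d}$, with length $3k\log n$. Then (a2) holds for large $n$ with
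\begin{align}\label{holderlevel}
u_n=n^{-\min(s/d,\,1/2)}\log^{22}n.
\end{align}
To see this, for $t\ge u_n$ choose the largest dyadic $h$ with $B(d^{1/2}h)^s\le\delta^3t$. Then $h^{-d}\le C\delta^{19}n$. Let $S_t$ be the union of the cubes that meet $\{\sigma\le t\}$. We have $\pi_t=0$, and the number of cubes is at most $BF(2t)h^{-d}$. Since $F(2t)\le4t^2\omega(u_n)$, this gives $L(S_t)/n\le C\delta^{18}t^2\omega(u_n)$.

The estimator $\w\beta$ built on this dictionary uses neither $s$ nor $B$. If $\omega(0)<\infty$, as happens for $\alpha>2$, then $\Omega(u_n)\to\Omega(0)$ and $\w\beta$ is as good as the oracle. In the critical case it is optimal as well.

\begin{theorem}\label{thholder}
Let $2s<d$. Fix a loss and a law of $(X,Z)$ satisfying (a1) and (b1).
\begin{enumerate}[(i)]
\item For every critical $s$-H\"older function $\sigma$ and all errors satisfying (a1),
\begin{align*}
\limsup_nR_n(\w\beta,\sigma)\le\ell^*\Big(\frac d{2s}A^{-1}\Big).
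\end{align*}
\item If the errors are standard normal, then for every estimator $T$ there is a critical $s$-H\"older function $\sigma$, not depending on $n$, such that
\begin{align*}
\limsup_nR_n(T,\sigma)\ge\ell^*\Big(\frac d{2s}A^{-1}\Big).
\end{align*}
\end{enumerate}
\end{theorem}

The proof needs a random function whose small values are unpredictable at all scales. We take the upper envelope of a Poisson family of cones. Its zero set is a random cutout set in the sense of \cite{mandelbrot}. The construction is stated for general $\alpha$, for use in Section \ref{s5}.

\begin{lemma}\label{lemcones}
Let $0<\alpha s<d$, and fix a law of $(X,Z)$ satisfying (a1) and (b1). There are a random function $\sigma$, not depending on $n$, and $\sigma$-fields $\mathcal R_n$ with the following properties.
\begin{enumerate}[(i)]
\item The function $\sigma$ has values in $[0,1]$ and is $s$-H\"older with a nonrandom constant. Each $\sigma(z)$ is distributed as a variable $\xi$ whose density is at most $Cu^{\alpha-1}$ on $(0,1)$ and at least $u^{\alpha-1}/C$ on $(0,1/2)$.
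\item Almost surely, $u^{-\alpha}F(u)$ and $u^{-\alpha}M(u)$ have finite limits as $u\to0$. The second limit is positive definite with positive probability.
\item We have $\sigma(Z_i)=\max(a_i,v_i\xi_i)$, where the $a_i$ are $\mathcal R_n$-measurable and the $\xi_i$ are independent copies of $\xi$, independent of $\mathcal R_n$. The $v_i$ depend on the covariates only, $0<v_i\le\bar u_n$, and $\Pr(v_i\le x\bar u_n)\le Cx^{d/s}$ for $x>0$.
\item Every event determined by $\sigma$ is revealed in the limit.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=\alpha s$, and let $\theta>0$ be a constant to be chosen. Consider a Poisson process of points $(\zeta,h)\in\R^d\times(0,1)$ with intensity
\begin{align*}
\Lambda(d\zeta,dh)=a\,V_d^{-1}\theta^{-d}h^{-d-1}\,d\zeta\,dh,
\end{align*}
where $V_d$ is the volume of the unit ball. Define
\begin{align*}
\tau(z)=\sup_{(\zeta,h)}\big(h-|z-\zeta|/\theta\big)_+,\qquad\sigma=\tau^s.
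\end{align*}

\noindent\textit{Proof of (i).} The function $\tau$ is $\theta^{-1}$-Lipschitz, so $\sigma$ is $s$-H\"older. Let $D_t(z)=\{(\zeta,h):h-|z-\zeta|/\theta>t\}$. Then
\begin{align*}
G(t):=\Pr\{\tau(z)\le t\}=\exp\{-\Lambda(D_t(z))\}=\exp\Big\{-a\int_t^1(1-x)^d\,\frac{dx}x\Big\}.
\end{align*}
The ratio $G(t)/t^a$ lies in $[1,\exp(ad)]$ and converges as $t\to0$. The density of $\sigma(z)$ at $u$ is $\alpha G(t)(1-t)^d/u$ with $t=u^{1/s}$, which has the stated bounds.

\smallskip\noindent\textit{Proof of (ii).} For a bounded function $f$ on the cube, let $\mu_tf=G(t)^{-1}\int f\ind_{\{\tau\le t\}}dz$. Then $E\mu_tf=\int f$, and
\begin{align*}
E[\mu_tf\,\mu_{t'}f]=\iint f(z)f(z')K_{t,t'}(z,z')\,dz\,dz',\qquad K_{t,t'}(z,z')=\exp\Lambda\{D_t(z)\cap D_{t'}(z')\}.
\end{align*}
A point of $D_0(z)\cap D_0(z')$ has height $h\ge h_0=|z-z'|/(2\theta)$. Above this height, $D_0(z)$ has measure $a\log_+(1/h_0)$, and $D_0(z)\setminus D_t(z)$ has measure at most $adt/h_0$. Therefore
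\begin{align*}
1\le K_{0,0}\le\max(1,h_0^{-a}),\qquad 0\le K_{0,0}-K_{t,t'}\le K_{0,0}\min\{1,ad(t+t')/h_0\}.
\end{align*}
For $0<\epsilon<\min(1,d-a)$, integration gives $E(\mu_tf-\mu_{t'}f)^2\le C(t+t')^\epsilon$. Along $t_k=\exp(-k^{1/2})$, the variables $\mu_{t_k}f$ thus converge, almost surely and in $L_2$, to a limit $\mu_0f$. For $f\ge0$, the map $t\mapsto G(t)\mu_tf$ is monotone and $G(t_{k+1})/G(t_k)\to1$. So $\mu_tf\to\mu_0f$ almost surely as $t\to0$, and this extends to signed $f$ by linearity.

Apply this to the density of $Z$, and to its products with the entries of $E(XX^T\mid Z=z)$. This gives the two limits. The variance of $\mu_0f$ is at most $\|f\|_\infty^2\iint(K_{0,0}-1)=O(\theta^d)$ as $\theta\to0$. Since $P[XX^T]$ is positive definite, so is the second limit with probability at least $1/2$, once $\theta$ is small enough.

\smallskip\noindent\textit{Proof of (iii) and (iv).} Let $d_i=\min_{j\ne i}|Z_i-Z_j|$, $h_i=\min\{n^{-1/d},d_i/(2\theta)\}$ and $v_i=h_i^s$. The bound on the law of $v_i$ follows from $\Pr(d_i\le x)\le Cnx^d$. Put $E_i=D_0(Z_i)\cap\{h\le h_i\}$. A cone in $E_i$ is positive at no other design point, so $E_i$ is disjoint from $D_0(Z_j)$ for $j\ne i$. Let $\mathcal R_n$ be generated by the covariates and by the process outside $\bigcup_iE_i$. Given $\mathcal R_n$, the restrictions of the process to the $E_i$ are independent Poisson processes. The map $(\zeta,h)\mapsto(\zeta-Z_i,h)/h_i$ sends $E_i$ to $D_0(0)$, up to a null set, and preserves the intensity. This proves (iii). Finally, $\mathcal R_n$ contains the $\sigma$-field of the points with $h>n^{-1/d}$. These $\sigma$-fields increase to that of the whole process, which gives (iv).
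\end{proof}

Let $1\le\alpha\le2$. If $a_i>v_i$, then $\sigma(Z_i)=a_i$ is revealed and $H_i^2(r)\le r^2/\sigma(Z_i)^2$. Otherwise $\sigma(Z_i)\le v_i$, and Lemma \ref{lemhell} gives $H_i^2(r)\le C\varphi(r/v_i)$. Given the covariates, $\sigma(Z_i)$ is distributed as $\xi$. For $\bar u_n\le u\le1$, we conclude that
\begin{align}\label{hellcones}
E\big[H_i^2(r)\ind_{\{\sigma(Z_i)\le u\}}\big]\le C\,E\Big[r^2\int_{v_i}^ut^{\alpha-3}dt+v_i^\alpha\varphi(r/v_i)\Big].
\end{align}

\begin{proof}[Proof of Theorem \ref{thholder}]
Part (i) follows from (\ref{upper}) and (\ref{holderlevel}). For (ii), use Lemma \ref{lemcones} with $\alpha=2$, and let $\mathcal E$ be the event that $A=\lim u^{-2}M(u)$ is positive definite. The set $\mathcal I_n=\{i:\sigma(Z_i)\le\bar u_n\}=\{i:a_i\le\bar u_n\}$ is $\mathcal R_n$-measurable, and $\sigma(Z_i)=a_i$ outside it. By (\ref{hellcones}),
\begin{align*}
E\sum_{i\in\mathcal I_n}H_i^2(r)\le Cnr^2\{1+E\log(\bar u_n/v_1)\}\le Cnr^2,
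\end{align*}
which tends to $0$ for $r=O\{(n\log n)^{-1/2}\}$. By (\ref{lln}), applied given $\sigma$, we have $J_n\to(2s/d)A$; that display does not need $A$ to be invertible. Lemma \ref{lemlower} and Fatou's lemma, for the bounded variables $R_n$, yield
\begin{align*}
E\Big[\ind_{\mathcal E}\Big\{\limsup_nR_n(T,\sigma)-\ell^*\Big(\frac d{2s}A^{-1}\Big)\Big\}\Big]\ge0.
\end{align*}
As $\Pr(\mathcal E)>0$, the expression in braces is nonnegative for some critical realisation of $\sigma$.
\end{proof}

\begin{remark}
For a Lipschitz standard deviation, the efficiency that can be guaranteed is $2/d$: one half with four covariates, and one eighth with sixteen. For the single-index weights of Example \ref{exindex} it is $1$. In the critical case, nonparametric and semiparametric estimation of $w_0$ therefore differ at first order. Finitely many dictionaries can be merged by adding a constant to the lengths, so one estimator attains both values.
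\end{remark}

\section{Minimax rates}\label{s5}

Let $0<\alpha<2$ and $\alpha s<d$. We add two conditions.
\begin{enumerate}[(b1)]\setcounter{enumi}{2}
\item For $0<u\le1$, we have $F(u)\le Bu^\alpha$ and $M(u)\succeq B^{-1}u^\alpha I$.
\item Given $(X,Z)$, the variable $\varepsilon$ has a symmetric unimodal density bounded by $B$.
\end{enumerate}
Under (b3), truncation at a multiple of $n^{-1/\alpha}$ shows that the eigenvalues of $\sum_iX_iX_i^T\sigma(Z_i)^{-2}$ are of order $n^{2/\alpha}$ in probability. The oracle thus has rate $n^{-1/\alpha}$. Let $r_n$ be defined by (\ref{rate}), and note that $r_n/\bar u_n\to0$. We shall use the elementary bounds
\begin{align}\label{growth}
C^{-1}y^{\min(\alpha,1)}\varphi(x)\le\varphi(xy)\le Cy^2\varphi(x),\qquad x>0,\ y\ge1.
\end{align}

\begin{theorem}\label{thrates}
\begin{enumerate}[(i)]
\item There is an estimator $\check\beta$, depending on $\alpha$, $s$ and $B$, such that
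\begin{align*}
\lim_{x\to\infty}\ \limsup_n\ \sup\ \Pr(|\check\beta-\beta|>xr_n)=0,
\end{align*}
the supremum being over all $\beta$ and all laws satisfying (a1) and (b1)--(b4).
\item Let the errors be standard normal, and fix a law of $(X,Z)$ satisfying (a1) and (b1). Let $\mathcal S$ be the set of functions $\sigma$ with values in $[0,1]$ that satisfy (b2) and (b3). If $B$ is large enough, then for every estimator $T$ and every positive sequence $\epsilon_n\to0$,
\begin{align*}
\liminf_n\ \sup_{\sigma\in\mathcal S}\ \sup_\beta\ {\Pr}_{\beta,\sigma}(|T_n-\beta|\ge\epsilon_nr_n)\ge1/2.
\end{align*}
Moreover, $\limsup_n\sup_\beta\Pr_{\beta,\sigma}(|T_n-\beta|\ge\epsilon_nr_n)\ge1/2$ for some fixed $\sigma\in\mathcal S$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Put $u=1$ if $\alpha\le1$, and $u=\bar u_n$ if $\alpha>1$. In both cases $nu^\alpha\varphi(r_n/u)\asymp1$. Let $\mathcal U=\{2^{-j}u:j\ge0\}\cap[r_n,u]$. The first half of the sample selects a region of small variance. The second half locates the peak of the error density in that region.

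\smallskip\noindent\textit{Step 1: screening.} We construct a random set $\w S$ such that $EP(\w S)\le Cu^\alpha$ and, with probability tending to $1$,
\begin{align}\label{screen}
P[XX^T\ind_{\w S}(Z)\ind_{\{\sigma(Z)\le t/20\}}]\succeq C^{-1}t^\alpha I\qquad\text{for all }t\in\mathcal U.
\end{align}
If $\alpha\le1$, take the whole cube. If $\alpha>1$, cut it into cubes $Q$ of side $1/\lceil n^{1/d}\rceil$. Each has probability of order $1/n$, and the oscillation of $\sigma$ on it is at most $Bd^{1/2}u$. If $Q$ contains at least $2p+2$ observations of the first half, divide the first $2p+2$ into two groups of size $p+1$. In each group choose a unit vector $(\lambda_i)$, depending on the covariates only, with $\sum_i\lambda_iX_i=0$, and form the contrast $\sum_i\lambda_iY_i=\sum_i\lambda_ie_i$. Retain $Q$ if both contrasts are at most $2(1+Bd^{1/2})u$ in absolute value. Let $\w S$ be the union of the retained cubes.

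Given the covariates, each contrast has variance at most $\max_Q\sigma^2$ and density at most $B(p+1)^{1/2}/\min_Q\sigma$. The density bound gives $\Pr(z\in\w S)\le C\min\{1,u/\sigma(z)\}^2$. Hence $EP(\w S)\le Cu^\alpha$, by (b3) and $\alpha<2$. The variance bound shows that a cube meeting $\{\sigma\le u\}$ is retained with probability at least $1/C$. So the left side of (\ref{screen}) has mean $\succeq C^{-1}t^\alpha I$.

Let $N_Q$ be the count of $Q$. Given the counts, the cubes are retained independently, with probabilities of the form $p_Q\ind_{\{N_Q\ge2p+2\}}$, where $p_Q$ is nonrandom. Increasing functions of distinct multinomial counts are negatively correlated, and hence so are the retention indicators. The quadratic form of the left side of (\ref{screen}) at a fixed unit vector is a combination of these indicators. Its coefficients lie in $[0,C/n]$ and sum to at most $Ct^\alpha$, so its variance is at most $Ct^\alpha/n$. By polarisation and Chebyshev's inequality, (\ref{screen}) fails with probability at most
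\begin{align*}
C\sum_{t\in\mathcal U}(nt^\alpha)^{-1}\le C(nr_n^\alpha)^{-1}=C\varphi(r_n/u)(r_n/u)^{-\alpha}\longrightarrow0.
\end{align*}
By Markov's inequality, it now suffices to treat a fixed set $S$ satisfying (\ref{screen}) and $P(S)\le C_0u^\alpha$, for an arbitrary constant $C_0$.

\smallskip\noindent\textit{Step 2: the criterion and its mean.} Let $\lambda=(\alpha-1)_+<1$ and
\begin{align*}
K(x)=(1-x^2)_+^2,\qquad k(x)=\sum_{t\in\mathcal U}t^\lambda K(x/t),\qquad m_b=\ind_S(Z)\,k(Y-b^TX).
\end{align*}
Define $\check\beta$ as a maximiser of the average of $m_b$ over the second half of the sample.

Let $g_t(x)=E[K(e/t)-K\{(e-x)/t\}\mid X,Z]$. A convolution of symmetric unimodal functions is symmetric and unimodal, so $g_t$ is even, nonnegative and nondecreasing in $|x|$. The derivative $K'$ is Lipschitz, with $-K''\ge1$ on $[-1/2,1/2]$ and $-K''\ge-8$ almost everywhere. If $\sigma(Z)\le t/20$, the conditional probability that $|e|>t/4$ is at most $1/25$, so $g_t''(x)\ge1/(2t^2)$ for $|x|\le t/4$. Thus $g_t(x)\ge\frac14\min(x^2/t^2,1/16)$ on that event. By (\ref{screen}) and $|X|\le B$,
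\begin{align*}
P[m_\beta-m_b]\ge C^{-1}\sum_{t\in\mathcal U}t^{\lambda+\alpha}\min(1,|b-\beta|^2/t^2).
\end{align*}
For $D\in\mathcal U$ with $D<u$, let $\mathcal B_D=\{b:D<|b-\beta|\le2D\}$, and let $\mathcal B_u=\{b:|b-\beta|>u\}$. On $\mathcal B_D$ we have $P[m_\beta-m_b]\ge\Gamma(D)/C$, where
\begin{align}\label{drift}
\Gamma(D)=D^2\sum_{t\in\mathcal U,\,t\ge D}t^{\lambda+\alpha-2}\asymp
\begin{cases}D^\alpha,&\alpha\le1,\\ u^{2\alpha-1}\varphi(D/u),&\alpha>1.\end{cases}
\end{align}

\smallskip\noindent\textit{Step 3: the fluctuations.} By (b3) and (b4), for $t\le u$,
\begin{align*}
P(Z\in S,\ |e|\le8Bt)\le CP[\ind_S\min(1,t/\sigma)]\le Cq(t),\qquad
q(t)=\begin{cases}t^{2\alpha}/\varphi(t),&\alpha\le1,\\ tu^{\alpha-1},&\alpha>1.\end{cases}
\end{align*}
For $\alpha>1$ we used $P[\ind_S/\sigma]\le P(S)/u+P[\sigma^{-1}\ind_{\{\sigma\le u\}}]\le Cu^{\alpha-1}$.

We have $|k'(x)|\le C(|x|\vee r_n)^{\lambda-1}\ind_{\{|x|\le u\}}$. For $b\in\mathcal B_D$ and $D<u$, it follows that
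\begin{align*}
|m_b-m_\beta|\le C\ind_S(Z)\times\begin{cases}D^\lambda\log(2D/r_n),&|e|\le4BD,\\ D|e|^{\lambda-1}\ind_{\{|e|\le2u\}},&|e|>4BD.\end{cases}
\end{align*}
For $D=u$ we use instead $|m_b-m_\beta|\le k(0)\ind_S\le Cu^\lambda\log(2u/r_n)\ind_S$, and $P(S)\le Cq(u)$. Splitting the range of $|e|$ dyadically, we find in all cases an envelope $\Phi_D$ of $\{m_b-m_\beta:b\in\mathcal B_D\}$ with
\begin{align*}
P[\Phi_D^2]\le C\log^2(2D/r_n)\,D^2\sum_{t\in\mathcal U,\,t\ge D}t^{2\lambda-2}q(t).
\end{align*}
The product of $D^2$ and the sum is at most $Cq(D)$ if $\alpha\le1$, and equals $u^{\alpha-1}\Gamma(D)$ if $\alpha>1$. By (\ref{drift}) and (\ref{growth}),
\begin{align}\label{ratio}
\frac{P[\Phi_D^2]}{n\Gamma(D)^2}\le\frac{C\log^2(2D/r_n)}{nu^\alpha\varphi(D/u)}\le C\log^2(2D/r_n)\,(D/r_n)^{-\min(\alpha,1)}.
\end{align}

Since $k(x)$ is a monotone function of $|x|$, the functions $m_b-m_\beta$ form a VC-subgraph class whose index is bounded in terms of $p$. For such a class, the mean of the largest deviation between empirical and true means is at most $C(P[\Phi_D^2]/n)^{1/2}$ \citep[Theorems 2.6.7 and 2.14.1]{vdvw}. If $\check\beta\in\mathcal B_D$, this deviation is at least $\Gamma(D)/C$. By Markov's inequality, $\Pr(\check\beta\in\mathcal B_D)$ is at most a constant times the square root of (\ref{ratio}). The sum of these bounds over $D\in\mathcal U$, $D\ge xr_n/2$, tends to $0$ as $x\to\infty$, uniformly in $n$.
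\end{proof}

\begin{proof}[Proof of (ii)]
Draw $\sigma$ as in Lemma \ref{lemcones}. By parts (i) and (ii) of that lemma and the monotonicity of $F$ and $M$, the event $\mathcal E=\{\sigma\in\mathcal S\}$ has positive probability if $B$ is large. We claim that
\begin{align}\label{hellrate}
EH_i^2(r)\le C\bar u_n^\alpha\varphi(r/\bar u_n),\qquad r\le\bar u_n.
\end{align}
If $\alpha<1$, convexity of the squared Hellinger distance gives $EH_i^2(r)\le2E\min(1,r^2/\xi^2)\le Cr^\alpha$, which is the claim. If $\alpha\ge1$, apply (\ref{hellcones}) with $u=1$, then (\ref{growth}) and the bound $x^2\le C\varphi(x)$ for $x\le1$. This gives
\begin{align*}
EH_i^2(r)\le C\bar u_n^\alpha\varphi(r/\bar u_n)\,E(v_i/\bar u_n)^{\alpha-2}.
\end{align*}
The last expectation is bounded by Lemma \ref{lemcones}(iii), because $2-\alpha\le\alpha<d/s$. This proves (\ref{hellrate}).

Take $\beta_0=0$ and $|\beta_1|=2\epsilon_nr_n$. By (\ref{tv}), (\ref{hellrate}), (\ref{growth}) and (\ref{rate}), the joint laws of $\mathcal R_n$ and the responses under $\beta_0$ and $\beta_1$ are at total variation distance $o(1)$. One of the inequalities $|T_n-\beta_j|\ge\epsilon_nr_n$, $j=0,1$, always holds, and $\mathcal E$ is revealed in the limit. Hence
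\begin{align*}
E\Big[\ind_{\mathcal E}\sum_{j=0}^1{\Pr}_{\beta_j,\sigma}(|T_n-\beta_j|\ge\epsilon_nr_n)\Big]\ge\Pr(\mathcal E)-o(1).
\end{align*}
The first assertion follows at once, and the second follows from Fatou's lemma.
\end{proof}

\begin{remark}
Correct weighting down to the level $\bar u_n$ gives the rate $\{n\omega(\bar u_n)\}^{-1/2}\asymp n^{-1/2-(2-\alpha)\kappa/2}$. For $\alpha<2$, this is the minimax rate exactly when $\alpha>3/2$. For $\alpha\le3/2$ the estimator $\check\beta$ improves on it by using a nonconvex loss, close to $|x|^{\alpha-1}$ if $\alpha>1$ and to $\log|x|$ if $\alpha\le1$. In the latter case it ignores $Z$, so the smoothness of $\sigma$ has no effect on the rate.
\end{remark}

\begin{remark}
If $3/2\le\alpha<2$ and $2s\le d$, Theorem \ref{theff} and (\ref{holderlevel}) show that $\w\beta$ attains $r_n$ up to a power of $\log n$, without knowledge of $\alpha$ or $s$. We do not settle exact adaptation or the constants for $\alpha<2$, nor the case of H\"older functions of order $s>1$.
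\end{remark}

\section{Appendix: Hellinger distances for normal scale mixtures}

\begin{lemma}\label{lemhell}
Let $f$ be the density of $S\varepsilon$, where $\varepsilon$ is standard normal and independent of $S\in(0,1]$. Suppose that $\Pr(S\le t)\le C_1t^\alpha$ for all $t>0$, with $1\le\alpha\le2$. If $\alpha=1$, suppose also that $S=\max(a,\xi)$, where $a\in[0,1]$ is a constant and $\xi$ has a density that is at most $C_1$ on $(0,1)$ and at least $1/C_1$ on $(0,1/2)$. Then $H^2(f,r)\le C\varphi(r)$ for all $r>0$, where $C$ depends only on $\alpha$ and $C_1$.
\end{lemma}

\begin{proof}
Let $g=f^{1/2}$ and $g_r(x)=g(|x|\vee r)$. For $|b|\le r$ we have $\|g_r-g_r(\cdot-b)\|_2^2\le r^2\int_{|x|>r}g'(x)^2dx$. By Hardy's inequality, $\|g-g_r\|_2^2\le4\int_{|x|<r}x^2g'(x)^2dx$. Therefore
\begin{align}\label{hardy}
H^2(f,r)\le C\int_0^\infty\min(x^2,r^2)\,\frac{f'(x)^2}{f(x)}\,dx.
\end{align}
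Choose $x_0\le1/4$ with $C_1x_0^\alpha\le1/2$. Since $H^2\le2$, we may assume $r\le x_0$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_{x_0}^\infty\frac{f'^2}f\le E[\varepsilon^2S^{-2}\ind_{\{S|\varepsilon|>x_0\}}]\le3x_0^{-2},
\end{align*}
so this range contributes at most $Cr^2\le C\varphi(r)$ to (\ref{hardy}). Let $\phi$ be the standard normal density. For $0<x\le x_0$,
\begin{align*}
f(x)\ge\phi(1)E[S^{-1}\ind_{\{S\ge x\}}]\ge\phi(1)/2,\qquad |f'(x)|=E[xS^{-3}\phi(x/S)]\le CxE(S\vee x)^{-3}.
\end{align*}
If $\alpha>1$, then $E(S\vee x)^{-3}\le Cx^{\alpha-3}$, so $f'^2/f\le Cx^{2\alpha-4}$. Inserting this in (\ref{hardy}) gives $Cr^{2\alpha-1}$, $Cr^2\log(1/r)$ or $Cr^2$, according as $\alpha$ is below, equal to or above $3/2$.

If $\alpha=1$, put $y=a\vee x$. The two bounds on the density of $\xi$ give $f(x)\ge C^{-1}\{1+\log(1/y)\}$ and $|f'(x)|\le Cxy^{-2}\le C/y$. The function $y^2\{1+\log(1/y)\}$ increases on $(0,1]$, so
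\begin{align*}
\frac{f'(x)^2}{f(x)}\le\frac C{x^2\{1+\log(1/x)\}}.
\end{align*}
Inserting this in (\ref{hardy}) gives $Cr/\log(1/r)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrews(1994)]{andrews}
Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. \textit{Econometrica} 62, 43--72.

\bibitem[Baby et al.(2023)]{baby}
Baby, D., A. Das, D. Nagaraj, and P. Netrapalli (2023). Near optimal heteroscedastic regression with symbiotic learning. In \textit{Conference on Learning Theory}.

\bibitem[Barron and Cover(1991)]{barron}
Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. \textit{IEEE Trans. Inform. Theory} 37, 1034--1054.

\bibitem[Bates and White(1993)]{bates}
Bates, C. E. and H. White (1993). Determination of estimators with minimum asymptotic covariance matrices. \textit{Econometric Theory} 9, 633--648.

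\bibitem[Bickel(1982)]{bickel}
Bickel, P. J. (1982). On adaptive estimation. \textit{Ann. Statist.} 10, 647--671.

\bibitem[Carroll(1982)]{carroll}
Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. \textit{Ann. Statist.} 10, 1224--1233.

\bibitem[Carroll and Ruppert(1988)]{carrollruppert}
Carroll, R. J. and D. Ruppert (1988). \textit{Transformation and Weighting in Regression}. Chapman and Hall.

\bibitem[Chamberlain(1987)]{chamberlain}
Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \textit{J. Econometrics} 34, 305--334.

\bibitem[Chierichetti et al.(2014)]{chierichetti}
Chierichetti, F., A. Dasgupta, R. Kumar, and S. Lattanzi (2014). Learning entangled single-sample Gaussians. In \textit{ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Compton and Schramm(2026)]{comptonschramm}
Compton, S. and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

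\bibitem[Compton and Valiant(2024)]{comptonvaliant}
Compton, S. and G. Valiant (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In \textit{ACM Symposium on Theory of Computing}.

\bibitem[Hjort and Pollard(1993)]{hjort}
Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov}
Ibragimov, I. A. and R. Z. Has'minskii (1981). \textit{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Mandelbrot(1972)]{mandelbrot}
Mandelbrot, B. B. (1972). Renewal sets and random cutouts. \textit{Z. Wahrsch. Verw. Gebiete} 22, 145--157.

\bibitem[Newey(1994)]{newey}
Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \textit{Econometrica} 62, 1349--1382.

\bibitem[Polonik(1995)]{polonik}
Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. \textit{Ann. Statist.} 23, 855--881.

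\bibitem[Portier(2015)]{portier}
Portier, F. (2015). Efficiency of $Z$-estimators indexed by the objective functions. arXiv:1509.04413.

\bibitem[Prakasa Rao(1968)]{prakasa}
Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. \textit{Ann. Math. Statist.} 39, 76--87.

\bibitem[Robinson(1987)]{robinson}
Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \textit{Econometrica} 55, 875--891.

\bibitem[Sarantsev(2026)]{sarantsev}
Sarantsev, A. (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.

\bibitem[van der Vaart and Wellner(1996)]{vdvw}
van der Vaart, A. W. and J. A. Wellner (1996). \textit{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Young and Shah(2024)]{young}
Young, E. and R. D. Shah (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

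\end{thebibliography}

\end{document}
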